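\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{\bf From Individual Risk Constraints to Hard Guarantees\\ in Flexible Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that users pick their decisions from intervals, and that a stochastic design bounds the risk of each convex constraint separately. The probability that all the constraints hold can then be exponentially small. How much flexibility survives if every constraint must hold for every choice?

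We give two answers, both based on feedback. The first is a local lemma for scalar users who are independent in the design model and are served in turn, in any prescribed order. Each user can be promised an interval whose length depends only on the spread of their modeled choice and on the Chernoff risks of the constraints in which they appear. For uniform models and ordinary chance constraints of level $\delta\le1/32$, at most $D$ per user, the worst-case loss factor is $\Theta(\sqrt{1+\ln D/\ln(1/\delta)})$.

The second concerns linear time-invariant plants with a measured state and a compact convex constraint set. A single-input stochastic loop with entropy rate $H$ and per-period Chernoff risks $\delta_j$ can be replaced, on an invariant set, by a controller that offers intervals of length $e^{H-1}\prod_j(1-\delta_j)$ forever and never violates a constraint. The bound is sharp. It follows that, for a stabilizable single-input plant disturbed at its input, the best worst-case peak output under nonlinear state feedback is between one and three times the optimal $\mathcal H_2$ norm. The interval lengths are explicit; we do not give a polynomial-time method for positioning the intervals.
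\end{abstract}

\section{INTRODUCTION}

A cyber-physical system that serves people should leave them some choice. Simonetto~\cite{source} formalized this as \emph{flexible optimization}, in which each user receives an interval of decisions. His robust formulation is safe for all choices, but its intervals can be very short. His stochastic formulation models the choices by a decision-dependent distribution and imposes one Chernoff bound per constraint. It offers more flexibility, but it is only as reliable as the model. To restore a hard guarantee, the workflow of~\cite{source} projects back onto the robust feasible set.

In this paper, we ask what the stochastic solution itself certifies about arbitrary users. At first sight it certifies little. Even when the model is exact, $m$ individual bounds of level $\delta$ limit the joint violation probability only to $m\delta$. In a large building, or in one that operates for a long time, some constraint will typically fail. We show that the individual bounds nevertheless certify hard feasibility, provided that each interval may be positioned after the earlier choices have been observed.

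In control, set-valued decisions and adjustable uncertainty sets are studied in~\cite{inoue,zhang}, and the safe states of a given plant are described by a classical recursion~\cite{bertsekas}. Work on decision-dependent distributions~\cite{wood,zhu} provides equilibria and probabilistic guarantees. Robust and stochastic costs are compared in~\cite{bgs} through the symmetry of the uncertainty set. For linear loops, the classical comparison of peak and mean-square gains depends on the order of the system~\cite{boyd}, and nonlinear feedback can improve the peak gain~\cite{stoorvogel}.

In geometry, the closest classical result is due to Banaszczyk and Szarek~\cite{bs}. Their induction shows, in effect, that a convex set of Gaussian measure at least $1/2$ allows intervals of constant length to be offered in turn. This needs a \emph{joint} chance constraint. Individual constraints can be combined by the Lov\'asz local lemma~\cite{el} when each meets few others, or by the Gaussian correlation inequality~\cite{royen} when they are symmetric and the law is Gaussian. Both results bound a probability and do not by themselves protect against arbitrary choices.

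Our contributions are the following.

{\bf [1]} We prove a local lemma for flexibility (Theorem~\ref{th.1}). Users who are independent in the model and served in turn pay only for the constraints in which they appear. The number of users, the total number of constraints, and the size of each constraint play no role. For uniform models we determine the optimal order of the loss under ordinary individual chance constraints (Corollary~\ref{co.1}).

{\bf [2]} We prove an infinite-horizon counterpart for linear time-invariant plants (Theorem~\ref{th.2}), in which a choice may affect all future constraints and the model may depend on the whole past. The bound is sharp for one user. For $N$ simultaneous users with conditionally independent, bounded densities, the loss is of order $\sqrt N$ at fixed risk, which is optimal. For one input we deduce that worst-case peak control and $\mathcal H_2$ control agree within a factor of three (Corollary~\ref{co.2}).

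The geometric tool is old. It is Blaschke's shaking of convex sets~\cite{shaking}, whose combinatorial relatives are order shattering~\cite{ars} and Haussler's shifting argument~\cite{haussler}. Our Lemma~\ref{le.overlap} is an interval form of the principle that near-invariance under translations permits balancing. We recall that principle from the recent proofs of the Koml\'os conjecture~\cite{gfl,kl}, which we cite from memory and on which no proof below depends. Our additions are to make the constraint levels random, so that convexity can later return them to their means, and to average controllers over time.

\section{PROBLEM FORMULATION}

We write every constraint as $G_j\le1$, with $G_j$ finite, nonnegative and convex. A random decision has \emph{risk} $\delta_j\in(0,1)$ for this constraint if
\begin{equation}\label{eq.risk}
\E\,G_j\le\delta_j .
\end{equation}
For a convex constraint $h_j\le0$ and a scale $\tau_j>0$, the choice $G_j=\exp(h_j/\tau_j)$ gives the Chernoff constraints of Problem $\mathsf P_{3,\mathrm s}$ in~\cite{source}. The choice $G_j=(1+h_j/\tau_j)_+$ gives the weaker conditional value-at-risk constraints~\cite{ns}. Our theorems cover both.

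\subsection{Static problem}

There are $n$ users, numbered in the order in which they are served. This order is arbitrary but known. User $i$ decides $u_i\in\R$, and we write $u_{<i}=(u_1,\dots,u_{i-1})$.

\begin{definition}\label{de.support}
A set $K\subset\R^n$ \emph{supports} the lengths $w\in\R^n_+$ if there are maps $c_1,\dots,c_n$ such that
\[
u_i\in c_i(u_{<i})+[0,w_i]\quad\text{for all } i\qquad\Longrightarrow\qquad u\in K .
\]
\end{definition}

The lengths are announced in advance, and each user chooses once. The users may know the maps $c_i$ and may collude. Constant maps give the robust hyperbox of~\cite{source}.

\begin{assumption}\label{as.1}
\emph{(a)} The modeled choices $\xi_1,\dots,\xi_n$ are independent and integrable, with means $\bar\xi_i$, and $\E\,G_j(\xi)\le\delta_j$ for $j=1,\dots,m$.

\emph{(b)} User $i$ has \emph{spread} $b_i>0$: for every convex $\varphi:\R\to\R$, we have $\E\varphi(\xi_i)\ge\E\varphi(v_i)$, where $v_i$ is uniform on $J_i:=[\bar\xi_i-b_i,\bar\xi_i+b_i]$.
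\end{assumption}

Part (b) only fixes a scale. Every nonconstant integrable variable satisfies it with $b_i=\E|\xi_i-\operatorname{median}\xi_i|$. Indeed, the lower and upper halves of its law have means $\bar\xi_i\mp b_i$. By Jensen's inequality, $\E\varphi(\xi_i)$ is at least the average of $\varphi$ at these two points, which is at least $\E\varphi(v_i)$. A uniform choice in $[x_i-\beta_i,x_i+\beta_i]$ has spread $b_i=\beta_i$.

Part (a) holds at every feasible point $y=(x,\beta)$ of $\mathsf P_{3,\mathrm s}$ for which $z\sim\mathcal D(y)$ has independent components, with $\xi_i=x_i+\beta_iz_i$. No regularity of the map $y\mapsto\mathcal D(y)$ is needed.

Let $S_j$ be the set of users on whom $G_j$ depends. The \emph{local risk} of user $i$ is
\[
R_i:=\sum_{j:\ i\in S_j}\frac{\delta_j}{1-\delta_j}.
\]

\begin{example}\label{ex.1}
In the corridor of~\cite{source}, $u_i$ is the temperature of office $i$. There is one constraint for each pair of adjacent offices, and one global constraint $\|u-x_{\rm ref}\|^2\le\gamma$. With a common risk $\delta$, we have $R_i\le3\delta/(1-\delta)$ for a corridor of any length.
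\end{example}

\subsection{Dynamic problem}

Now let $N$ scalar users act at every period on a plant with measured state,
\[
x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\R^d,\quad u_t\in\R^N,
\]
subject to $(x_t,u_t)\in Z:=\{(x,u):G_j(x,u)\le1,\ j=1,\dots,m\}$. Within a period the users choose simultaneously.

\begin{definition}
The lengths $w\in\R^N_+$ are \emph{sustainable} if there are a nonempty set $\Omega\subset\R^d$ and a map $c:\Omega\to\R^N$ such that
\[
x\in\Omega,\quad u\in c(x)+\prod_{i}[0,w_i]\qquad\Longrightarrow\qquad (x,u)\in Z,\quad Ax+Bu\in\Omega .
\]
\end{definition}

From any state in $\Omega$, such a controller runs forever without a violation.

\begin{assumption}\label{as.2}
The set $Z$ is nonempty and compact. There is a random input process, started from a deterministic state $x_0$, with $\E\,G_j(x_t,u_t)\le\delta_j$ for all $j$ and all $t\ge0$.
\end{assumption}

This process may come from any controller and any model of the users, including nonlinear, time-varying and decision-dependent ones. It may leave $Z$ infinitely often.

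\section{FROM RISK TO FEASIBILITY}

\subsection{A local lemma}

Let $v$ be uniform on $J:=\prod_iJ_i$, and let $v^i$ be $v$ with its $i$th coordinate redrawn independently. The influence of user $i$ on constraint $j$ is the random variable
\[
\Delta_{ij}:=\frac{|G_j(v)-G_j(v^i)|}{1-\delta_j}.
\]

\begin{theorem}\label{th.1}
Let Assumption~\ref{as.1} hold. For every order of service, the set $K=\{u\in J: G_j(u)\le1\text{ for all }j\}$ supports the lengths
\begin{equation}\label{eq.l1}
w_i=b_i\exp\Big(-\sum_j\E\Delta_{ij}\Big)\ \ge\ b_i\,e^{-2R_i},\qquad i=1,\dots,n.
\end{equation}
It also supports the lengths
\begin{equation}\label{eq.l2}
w_i'=\frac{b_i}{2}\exp\Big(-\frac94\sum_j\E\Delta_{ij}^2\Big),\qquad i=1,\dots,n.
\end{equation}
\end{theorem}

\begin{proof}
See Appendices~\ref{ap.rec} and~\ref{ap.1}.
\end{proof}

The guarantee holds for every user, and not merely on average. In Example~\ref{ex.1}, the value $\delta=0.2$ used in~\cite{source} gives $w_i\ge0.22\,b_i$, and $\delta=0.01$ gives $w_i\ge0.94\,b_i$, however many offices there are. As the local risk vanishes, each user is guaranteed half of $J_i$, which is the best universal fraction (Section~\ref{se.ex}).

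Bound~\eqref{eq.l2} is useful when a user has a weak influence on many constraints. For affine $h_j$ and $G_j=(1+h_j/\tau_j)_+$, its exponent is controlled by the squared Euclidean norm of a column of the scaled constraint matrix. This is the type of hypothesis that appears in the Koml\'os problem.

For uniform models, the convex approximation~\eqref{eq.risk} can be dispensed with.

\begin{corollary}\label{co.1}
Let $\xi$ be uniform on $J=\prod_i[x_i-\beta_i,x_i+\beta_i]$, with $\beta_i>0$. Let $h_1,\dots,h_m:\R^n\to\R$ be convex, with $\Prob[h_j(\xi)>0]\le\delta$ for each $j$, where $0<\delta\le1/32$. Suppose that each user appears in at most $D\ge1$ constraints. Then, for every order of service, $\{u\in J:h_j(u)\le0\text{ for all }j\}$ supports
\[
w_i=\frac{\beta_i}{32\Lambda},\qquad \Lambda:=\sqrt{1+\frac{2\ln D}{\ln(1/(8\delta))}} .
\]
In the worst case over instances, this dependence on $D$ and $\delta$ is optimal up to an absolute constant.
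\end{corollary}

\begin{proof}
See Appendix~\ref{ap.c1}, and Section~\ref{se.ex} for optimality.
\end{proof}

\subsection{An infinite horizon}

In a plant, one input may affect every later constraint, so its local risk is infinite. The modeled inputs are also dependent. Time invariance compensates for both difficulties.

\begin{theorem}\label{th.2}
Let Assumption~\ref{as.2} hold, and set $\kappa:=\prod_{j=1}^m(1-\delta_j)$.

\emph{(a)} Let $N=1$. Suppose that $(u_0,\dots,u_{T-1})$ has a density with finite differential entropy $H_T$, in nats, for every $T$. Let $H:=\limsup_TH_T/T$. Then the length
\[
w=\kappa\,e^{H-1}
\]
is sustainable.

\emph{(b)} Let $N\ge1$ and $\sigma_1,\dots,\sigma_N>0$. Suppose that, given the earlier inputs, the components of $u_t$ are independent and the $i$th has a density bounded by $1/\sigma_i$. Then the lengths
\[
w_i=\frac{\kappa\,\sigma_i}{e\sqrt{2N}},\qquad i=1,\dots,N,
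\]
are sustainable.

In both cases, if $Z=-Z$, then $\Omega$ can be chosen to contain the origin.
\end{theorem}

\begin{proof}
See Appendix~\ref{ap.2}.
\end{proof}

Neither bound involves the order of the plant, its stability, or the length of its memory. The theorem does not assert that $\Omega$ contains the initial state of the stochastic model.

Gaussian models turn part (a) into a statement about classical control. Let $N=1$, let $(A,B)$ be stabilizable, and let $y_t=C_xx_t+C_uu_t$ be an output of any dimension, measured in the Euclidean norm. Write the input as $u_t=c(x_t)+z_t$, where $z_t$ is the user's deviation. Define two performance levels.
\begin{itemize}
\item $\gamma_2$ is the infimum, over stabilizing linear maps $c$, of the stationary value of $(\E\|y_t\|^2)^{1/2}$ when $z_t$ is white noise of unit variance. This is the optimal $\mathcal H_2$ norm.
\item $\gamma_{\rm peak}$ is the infimum of the numbers $\gamma$ for which some map $c$, possibly nonlinear, keeps $(x_t,u_t)$ in a bounded set and $\|y_t\|\le\gamma$, for $x_0=0$ and all sequences with $|z_t|\le1$.
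\end{itemize}

\begin{corollary}\label{co.2}
For every such plant, $\gamma_2\le\gamma_{\rm peak}\le3\gamma_2$.
\end{corollary}

\begin{proof}
See Appendix~\ref{ap.c2}.
\end{proof}

A linear-quadratic computation therefore determines, within a factor of three, how much freedom can be left to a human operator under a hard bound on the output.

\section{A TURN-BASED WORKFLOW}

Theorem~\ref{th.1} does not require the model to describe the real users. We may therefore use the uniform model, for which the risk constraints are convex in $(x,\beta)$. Let $g(x,\beta)$ be a convex cost that rewards flexibility, as in~\cite{source}.

\medskip\hrule\smallskip
\noindent{\bf Flexible optimization in turns}
\smallskip\hrule
\begin{enumerate}
\item Minimize $g(x,\beta)$ subject to $\E\,G_j(x+\operatorname{diag}(z)\beta)\le\delta_j$ for all $j$, with $\beta\ge0$ and $z$ uniform on $[-1,1]^n$. Fix any user with $\beta_i=0$ at $x_i$.
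\item Announce the lengths $w_i=\beta_ie^{-2R_i}$.
\item Find numbers $\hat c_i(s_{<i})$ such that $\hat u(s):=(\hat c_i(s_{<i})+w_is_i)_{i\le n}$ belongs to $K$ for all $s\in\{0,1\}^n$.
\item For $i=1,\dots,n$, offer $c_i+[0,w_i]$ and record the choice as $c_i+w_i\pi_i$, with $\pi_i\in[0,1]$. Here $c_i=\E\,\hat c_i(s_{<i})$, where the $s_k$ are independent Bernoulli variables with means $\pi_k$.
\end{enumerate}
\hrule\medskip

Step 3 is a convex feasibility problem. It has a solution by Theorem~\ref{th.1}, applied to users who always pick an endpoint. The outcome of Step 4 is $\E\,\hat u(s)$, which belongs to $K$ by convexity.

Step 3 has $2^n$ scenarios, and we do not know a polynomial-time substitute in general. Structure can help. In Example~\ref{ex.1}, the past matters only through the last temperature and the accumulated squared deviation, so a backward recursion on planar sets suffices. In the dynamic problem, Theorem~\ref{th.2} guarantees that the maximal robust controlled invariant set~\cite{bertsekas} is nonempty for the stated lengths, but it does not bound the cost of computing that set.

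\section{EXTREMAL EXAMPLES}\label{se.ex}

\paragraph{The constant in Theorem~\ref{th.1}.}
Let $\xi$ be uniform on $[-1,1]^n$, so that $b_i=1$, and put $a=\sqrt{2n\ln(1/\delta)}$. By Hoeffding's lemma, $G(u)=\exp(\frac an(\sum_iu_i-a))$ has risk $\delta$. An interval of length $w_i$ in $[-1,1]$ contains a point $u_i\ge w_i-1$. Supported lengths therefore satisfy $\frac1n\sum_iw_i\le1+a/n$. Letting $n\to\infty$ and then $\delta\to0$ shows that the prefactor $b_i$ in~\eqref{eq.l1} cannot be increased.

If we add the mirror constraint on $-\sum_iu_i$, every feasible hyperbox has average side at most $2a/n=O(n^{-1/2})$ for fixed $\delta$. Theorem~\ref{th.1} still gives a constant length, so feedback is necessary for its conclusion.

\paragraph{The order in Corollary~\ref{co.1}.}
Let $D\ge2$ and $n=\lfloor\log_2D\rfloor$, with $\xi$ and $a$ as above. Impose $s^\top u\le a$ for all $s\in\{-1,1\}^n$. There are at most $D$ constraints, and each fails with probability at most $\delta$. Together they say $\|u\|_1\le a$. User $i$ can always achieve $|u_i|\ge w_i/2$, whence
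\[
\min_iw_i\le\min\Big\{2,\sqrt{8\ln(1/\delta)/\lfloor\log_2D\rfloor}\Big\}=O(1/\Lambda).
\]
For $D=1$, the bound $w_i\le2\beta_i$ suffices.

\paragraph{The constant in Theorem~\ref{th.2}(a).}
Fix $\delta\in(0,1)$ and put $b=\delta/(1-\delta)$. Let $Y$ have density $(1-\delta)e^{-y/b}$ for $y>0$ and $(1-\delta)e^{y}$ for $y\le0$. Then $\xi=Y+1-b$ has mean zero and entropy $1-\ln(1-\delta)$. The function $G_1(u)=(u-1+b)_+/b$ encodes $u\le1$ and satisfies $\E\,G_1(\xi)=\delta$.

Consider $x_{t+1}=x_t+u_t$ with $x_0=0$ and $u_t=\xi_t-\eta x_t$, where the $\xi_t$ are independent copies of $\xi$ and $0<\eta<1$. Then $H=1-\ln(1-\delta)$ and $\E x_t^2\le\E\xi^2/\eta$. Hence $G_1$ has risk $\delta_1=\delta+O(\sqrt\eta)$. The function $G_2=(|x|+|u|)/M$ makes $Z$ compact, and its risk $\delta_2$ tends to zero as $M\to\infty$. The theorem gives
\[
w=\frac{(1-\delta_1)(1-\delta_2)}{1-\delta},
\]
which can be made arbitrarily close to $1$. No $w>1$ is sustainable, since the left endpoint of every offer would be at most $1-w<0$ and the user could drive $x_t$ to $-\infty$. Thus the factor $(1-\delta)/e$ is optimal for every $\delta$.

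\paragraph{The order in Theorem~\ref{th.2}(b).}
Take $d=1$, $A=0$, $B=0$, $x_0=0$, and independent inputs uniform on $[-\frac12,\frac12]^N$, so that $\sigma_i=1$. The function $G=x^2+\|u\|^2/N+(\sum_iu_i)^2/N$ has risk $1/6$. It forces $|\sum_iu_i|\le\sqrt N$, so sustainable lengths have average at most $2/\sqrt N$.

\section{CONCLUSIONS}

Convex risk bounds imposed one constraint at a time certify that all the constraints can be enforced against arbitrary users, once feedback is allowed. This holds for independently modeled users served in turn, with a loss governed by local risk, and for linear time-invariant plants, with a loss independent of the horizon and of the plant order. Two questions remain open: whether the intervals can be positioned in polynomial time with comparable guarantees, and what the best constant in Corollary~\ref{co.2} is.

\appendix

\section{A convex recursion}\label{ap.rec}

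Both theorems use the following form of shaking. Fix a box $Q=\prod_{i=1}^N[0,\sigma_i]$ with $\sigma_i>0$, and consider $T$ stages with decisions $u_1,\dots,u_T\in\R^N$. Let $U\subset\R^{NT}$ be closed and convex, and let $G$ be a finite vector of finite nonnegative convex functions. For a vector $\rho$ of constraint levels, put
\[
K(\rho):=\{u\in U:G(u)\le\rho\},
\]
and assume that every $K(\rho)$ is bounded. We extend Definition~\ref{de.support} by saying that a set supports $r\in\R_+^T$ if the offers can be taken of the form $c_k(u_{<k})+r_kQ$.

Let $C_T:=\{(\rho,u):u\in K(\rho)\}$. For $k=T,\dots,1$, replace the decision $u_k$ by a size $r_k$:
\begin{multline*}
C_{k-1}:=\big\{(\rho,u_{<k},r_k,r_{>k}):\ r_k\ge0\text{ and, for some }c\in\R^N,\\
(\rho,u_{<k},c+r_kq,r_{>k})\in C_k\text{ for all }q\in Q\big\}.
\end{multline*}
Finally, let $W(\rho):=\{r:(\rho,r)\in C_0\}\subset\R_+^T$.

\begin{lemma}\label{le.rec}
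Each $C_k$ is closed and convex. Its sections at fixed $\rho$ are compact and increase with $\rho$. If $r\in W(\rho)$, then $K(\rho)$ supports $r$.
\end{lemma}

\begin{proof}
The first two claims hold for $C_T$. Suppose that they hold for $C_k$. The tuples $(\rho,u_{<k},c,r_{\ge k})$ satisfying the displayed condition form an intersection of a half-space with linear preimages of $C_k$, hence a closed convex set. When $\rho$ is bounded, so are all the other coordinates, since both $c$ and $c+r_k(\sigma_1,\dots,\sigma_N)$ occur as coordinates of points of $C_k$. The projection $C_{k-1}$ is therefore closed and convex, with compact sections. Monotonicity is inherited.

If $(\rho,u_{<k},r_{\ge k})\in C_{k-1}$, offer $c+r_kQ$ with $c$ as in the definition. Every choice gives $(\rho,u_{\le k},r_{>k})\in C_k$. Starting in $C_0$, we end in $C_T$.
\end{proof}

\section{Proof of Theorem~\ref{th.1}}\label{ap.1}

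Take $N=1$, $Q=[0,1]$, $T=n$ and $U=J$. For a probability density $p$ on $\R^m\times\R^n$, define its overlap in direction $i$ by
\[
O_i(p):=\frac12\int\!\!\int\!\!\int\min\{p(s,\omega),p(s',\omega)\}\,ds\,ds'\,d\omega .
\]
Here $s,s'$ are two values of the coordinate of user $i$, and $\omega$ collects all the other coordinates, including $\rho$.

\begin{lemma}\label{le.overlap}
Suppose that $p$ vanishes outside $C_n$ and that $\rho$ has a finite mean $\bar\rho$ under $p$. Then $K(\bar\rho)$ supports $(O_1(p),\dots,O_n(p))$.
\end{lemma}

\begin{proof}
For a measurable $f\ge0$ on $\R$ with bounded support, let
\[
f^*(r):=\int_0^\infty\mathbf 1\big\{0\le r<|\{f>t\}|\big\}\,dt
\]
be its decreasing rearrangement, where $|\cdot|$ denotes Lebesgue measure. Up to endpoints, $\{f^*>t\}$ is the interval $[0,|\{f>t\}|]$. Integration over the level $t$ gives, for any two such functions $f,f'$,
\begin{gather}
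\int f^*=\int f,\qquad \int\min\{f^*,f'^*\}\ge\int\min\{f,f'\},\label{eq.re1}\\
\int rf^*(r)\,dr=\frac12\int_0^\infty|\{f>t\}|^2dt=\frac12\iint\min\{f(s),f(s')\}\,ds\,ds'.\label{eq.re2}
\end{gather}

Set $p_n=p$. For $k=n,\dots,1$, obtain $p_{k-1}$ by rearranging $p_k$ along every line in direction $k$, and call the new coordinate $r_k$. Each $p_k$ is a probability density.

We claim that $p_k$ vanishes outside $C_k$. Assume this for $k$, and let $p_{k-1}$ be positive at $(\rho,u_{<k},r_{\ge k})$. Then $p_k$ is positive on a subset of the corresponding line of measure greater than $r_k\ge0$. The section of $C_k$ on that line is an interval, so it contains an interval of length $r_k$. The point is therefore in $C_{k-1}$.

For $i<k$, apply~\eqref{eq.re1} to pairs of lines in direction $k$ that differ only in coordinate $i$. This gives $O_i(p_{k-1})\ge O_i(p_k)$, and so $O_i(p_i)\ge O_i(p)$. By~\eqref{eq.re2}, the mean of $r_i$ under $p_{i-1}$ equals $O_i(p_i)$.

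A rearrangement preserves the joint law of the coordinates on which it does not act. Under $p_0$, the mean of $\rho$ is thus $\bar\rho$, and the mean $\bar r$ of $r$ satisfies $O_i(p)\le\bar r_i\le2b_i$. Since $C_0$ is closed and convex, $(\bar\rho,\bar r)\in C_0$. Apply Lemma~\ref{le.rec} and shorten the intervals.
\end{proof}

We now construct $p$. By independence and Assumption~\ref{as.1}(b), replacing the $\xi_i$ by the $v_i$ one at a time gives $\E\,G_j(v)\le\delta_j$. Let $q_j$ be a density on $[0,\infty)$ with mean $1-\delta_j$, and set
\[
p(\rho,u):=\frac{\mathbf 1_J(u)}{\operatorname{vol}J}\,P_u(\rho),\qquad P_u(\rho):=\prod_{j=1}^mq_j\big(\rho_j-G_j(u)\big).
\]
This density vanishes outside $C_n$, and $\bar\rho_j=\E\,G_j(v)+1-\delta_j\le1$. Hence $K(\bar\rho)\subset K$. By Lemma~\ref{le.overlap}, $K$ supports the lengths
\begin{equation}\label{eq.ov}
O_i(p)=b_i\ \E\int\min\{P_v,P_{v^i}\}\,d\rho .
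\end{equation}

For~\eqref{eq.l1}, take each $q_j$ exponential. Two translates of $q_j$ at distance $a$ have a minimum with integral $e^{-a/(1-\delta_j)}$. The minimum of two products is at least the product of the minima, so the integral in~\eqref{eq.ov} is at least $\exp(-\sum_j\Delta_{ij})$. Jensen's inequality gives $O_i(p)\ge w_i$. Moreover, $\Delta_{ij}=0$ if $i\notin S_j$. Otherwise $\E\Delta_{ij}\le2\delta_j/(1-\delta_j)$, because $G_j\ge0$. This proves~\eqref{eq.l1}.

For~\eqref{eq.l2}, take $q_j(t)=t^2e^{-t/\theta}/(2\theta^3)$ with $\theta=(1-\delta_j)/3$. For $a\ge0$ and $y=a/(2\theta)$,
\[
\int_0^\infty\sqrt{q_j(t)q_j(t+a)}\,dt=(1+y)e^{-y}\ge e^{-y^2/2}.
\]
When $a=|G_j(v)-G_j(v^i)|$, we have $y=3\Delta_{ij}/2$. By the Cauchy--Schwarz inequality and $\int\max\{P_v,P_{v^i}\}\le2$,
\[
\int\min\{P_v,P_{v^i}\}\ge\frac12\Big(\int\sqrt{P_vP_{v^i}}\Big)^2\ge\frac12\exp\Big(-\frac94\sum_j\Delta_{ij}^2\Big).
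\]
Jensen's inequality in~\eqref{eq.ov} completes the proof. \qed

\section{Proof of Corollary~\ref{co.1}}\label{ap.c1}

After an affine change of each coordinate, $J=[-1,1]^n$. The set $\{u:h_j(u)\le0,\ h_j(-u)\le0\}$ is closed, convex and symmetric. It has probability at least $1-2\delta$, so the origin is interior to it. Its gauge $\psi_j$ is a finite seminorm that depends only on the users appearing in $h_j$.

We use the Kahane--Khintchine inequality with the Bonami--Borell constant~\cite[Sec.~1.3]{dg}: if $X$ is a seminorm of a finite sum of fixed vectors with independent symmetric signs, then
\[
\|X\|_{L_p}\le\sqrt{\frac{p-1}{q-1}}\,\|X\|_{L_q},\qquad1<q\le p<\infty .
\]
It applies to $X=\psi_j(\xi)$ by passing to the limit in the expansions $\xi_i=\sum_{k\ge1}2^{-k}\varepsilon_{ik}$.

Define $q\ge2$ by $4^{-q}=2\delta$. H\"older's inequality gives
\[
\|X\|_{L_q}\le1+\|X\|_{L_{2q}}\,\Prob[X>1]^{1/(2q)}\le1+\tfrac{\sqrt3}{2}\|X\|_{L_q},
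\]
so $\|X\|_{L_q}\le8$. For $p=q+\log_2D$, we have $(p-1)/(q-1)=\Lambda^2$, and therefore $\|X\|_{L_p}\le8\Lambda$.

Apply Theorem~\ref{th.1} to the model $\xi/(16\Lambda)$ and the functions $G_j=\psi_j^p$. Each has risk $2^{-p}\le1/(4D)$, so $R_i\le1/3$. The supported lengths are at least $e^{-2/3}/(16\Lambda)\ge1/(32\Lambda)$, and $G_j\le1$ implies $h_j\le0$. \qed

\section{Proof of Theorem~\ref{th.2}}\label{ap.2}

Take $Q=[0,1]$ in case (a) and $Q=\prod_i[0,\sigma_i]$ in case (b). For a nonempty compact convex set $F\subset\R^N$, let $s(F)$ be the largest $r\ge0$ such that $F$ contains a translate of $rQ$.

\begin{lemma}\label{le.small}
If $\xi$ has independent components with densities bounded by $1/\sigma_i$, and $Q=\prod_i[0,\sigma_i]$, then $\Prob[\xi\in F]\le\sqrt{2N}\,s(F)$.
\end{lemma}

\begin{proof}
Rescale so that all $\sigma_i=1$. For every Euclidean unit vector $a$, the density of $a^\top\xi$ is then at most $\sqrt2$. This consequence of theorems of Rogozin and Ball is stated in~\cite[Thm.~1.2]{rv}.

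Let $r>s(F)$, and let $h_F$ be the support function of $F$. No point $c$ satisfies
\[
a^\top c+\tfrac r2\|a\|_1\le h_F(a)\qquad\text{for all unit vectors }a.
\]
The conditions for the signed coordinate vectors confine $c$ to a compact set, so some finite subsystem is infeasible. By Farkas' lemma, there are unit vectors $a_k$ and probability weights $\alpha_k$ with
\[
\sum_k\alpha_ka_k=0,\qquad\sum_k\alpha_kh_F(a_k)\le M:=\tfrac r2\sqrt N .
\]
Put $Y_k=h_F(a_k)-a_k^\top\xi$. If $\xi\in F$, then all $Y_k\ge0$ and $\sum_k\alpha_kY_k\le M$. Consequently,
\[
\Prob[\xi\in F]\le\sum_k\alpha_k\,\E\big[(2-Y_k/M)_+\mathbf 1\{Y_k\ge0\}\big]\le2\sqrt2\,M=\sqrt{2N}\,r .
\]
Let $r$ decrease to $s(F)$.
\end{proof}

Fix a horizon $T$. We apply Appendix~\ref{ap.rec} with one stage per period and $U=\R^{NT}$. The functions $G_l$, indexed by $l=(j,t)$, are $G_j(x_t,u_t)$ viewed as convex functions of the inputs, and $\delta_l:=\delta_j$. The convex function $\max_jG_j$ has the nonempty bounded sublevel set $Z$, so all its sublevel sets are bounded. Hence every $K(\rho)$ is bounded.

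Let $V(\rho):=\operatorname{vol}_TW(\rho)$. By Lemma~\ref{le.rec} and the Brunn--Minkowski inequality, $V$ is finite, nondecreasing and log-concave.

\paragraph{Step 1: from measure to volume.}
Let $\mu$ be the law of the first $T$ inputs. In case (a), let $\nu$ be Lebesgue measure and $L=1$. In case (b), let $\nu=\mu$ and $L=\sqrt{2N}$. In both cases $\nu$ is built from successive kernels satisfying $\nu_k(F\mid u_{<k})\le L\,s(F)$. In case (b) this is Lemma~\ref{le.small}.

Fix $\rho$, and measure the section of $C_k$ at $\rho$ using the first $k$ kernels for $u_{\le k}$ and Lebesgue measure for $r_{>k}$. Call the result $m_k$. If a section of $C_k$ in the variable $u_k$ is $F\ne\emptyset$, the corresponding section of $C_{k-1}$ in $r_k$ is $[0,s(F)]$. Tonelli's theorem gives $m_k\le Lm_{k-1}$. Thus
\begin{equation}\label{eq.transfer}
\nu(K(\rho))\le L^TV(\rho)\qquad\text{for all }\rho .
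\end{equation}

\paragraph{Step 2: the risks combine multiplicatively.}
Put $I:=\E_\mu\ln(d\mu/d\nu)$, which is $-H_T$ in case (a) and $0$ in case (b). Let $\mathbf 1$ denote the vector of ones. We show that
\begin{equation}\label{eq.product}
L^TV(\mathbf 1)\ge e^{-I}\prod_l(1-\delta_l)=e^{-I}\kappa^T .
\end{equation}

Let $0<\eta<\min_l(1-\delta_l)$. For $\mu$-almost every $u$, the point $u$ is in the support of $\nu$. The set $K(G(u)+\eta\mathbf 1)$ is a neighborhood of $u$, so $V(G(u)+\eta\mathbf 1)>0$ by~\eqref{eq.transfer}. The set $\{V>0\}$ is convex, so its closure contains $\E_\mu G+\eta\mathbf 1$, all of whose coordinates are less than $1$. Since $V$ is nondecreasing, $\mathbf 1$ is interior to $\{V>0\}$. The concave function $\ln V$ therefore has a supergradient $\lambda\ge0$ there:
\[
V(\rho)\le V(\mathbf 1)\,e^{\lambda^\top(\rho-\mathbf 1)}\qquad\text{for all }\rho .
\]

For $\theta_l>\lambda_l$, multiply~\eqref{eq.transfer} by $e^{-\theta^\top\rho}$ and integrate over $\rho\ge0$. Since $G\ge0$, we obtain
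\[
\prod_l\frac1{\theta_l}\int e^{-\theta^\top G}\,d\nu\ \le\ L^TV(\mathbf 1)\prod_l\frac{e^{-\lambda_l}}{\theta_l-\lambda_l}.
\]
By Jensen's inequality under $\mu$, the integral is at least $\exp(-I-\sum_l\theta_l\delta_l)$. Therefore
\[
L^TV(\mathbf 1)\ge e^{-I}\prod_l\Big(1-\frac{\lambda_l}{\theta_l}\Big)e^{\lambda_l-\theta_l\delta_l}.
\]
With $\theta_l=(\lambda_l+\eta)/\delta_l$, the $l$th factor is at least $(1-\delta_l)e^{-\eta}$. Letting $\eta\to0$ proves~\eqref{eq.product}.

\paragraph{Step 3: a large average size.}
Choose $r=(r_0,\dots,r_{T-1})\in W(\mathbf 1)$, now indexed by time, with maximal average $\bar r_T$. The set $W(\mathbf 1)$ lies in a simplex of volume $(T\bar r_T)^T/T!\le(e\bar r_T)^T$. By~\eqref{eq.product},
\begin{equation}\label{eq.avg}
\bar r_T\ge\frac{\kappa\,e^{-I/T}}{eL}.
\end{equation}
The numbers $\bar r_T$ are bounded because $Z$ is. In view of~\eqref{eq.avg}, it remains to show that the box $r_*Q$ is sustainable for $r_*:=\limsup_T\bar r_T$.

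\paragraph{Step 4: averaging over time.}
Let $\Omega_T:=\{Ax+Bu:(x,u)\in Z\}$. For $t=T-1,\dots,0$, let $\Omega_t$ be the set of states $x$ for which some $c$ satisfies
\[
(x,u)\in Z\quad\text{and}\quad Ax+Bu\in\Omega_{t+1}\qquad\text{for all }u\in c+r_tQ .
\]
These sets are compact and lie in a ball whose radius $M$ does not depend on $T$. By Lemma~\ref{le.rec}, $x_0\in\Omega_0$, so they are all nonempty. Form the Minkowski average
\[
\bar\Omega^T:=\frac1T(\Omega_0+\dots+\Omega_{T-1}).
\]

Let $x=\frac1T\sum_tx^{(t)}$ with $x^{(t)}\in\Omega_t$, let $c^{(t)}$ be corresponding offers, and put $c=\frac1T\sum_tc^{(t)}$. For $q\in Q$, the pair $(x,c+\bar r_Tq)$ is the average of the pairs $(x^{(t)},c^{(t)}+r_tq)$, so it lies in $Z$. Its successor lies in $\frac1T(\Omega_1+\dots+\Omega_T)$. Replacing the summand from $\Omega_T$ by $x_0$ shows that the successor is within distance $2M/T$ of $\bar\Omega^T$.

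Pass to a subsequence along which $\bar r_T\to r_*$ and $\bar\Omega^T$ converges, in the Hausdorff metric, to a nonempty compact set $\Omega$. Given $x\in\Omega$, choose points of $\bar\Omega^T$ converging to $x$. Their offers are bounded, and we let $c(x)$ be a limit point of them. For every $q\in Q$, passing to the limit gives
\[
(x,c(x)+r_*q)\in Z,\qquad Ax+B(c(x)+r_*q)\in\Omega .
\]
This proves (a) and (b).

Finally, suppose that $Z=-Z$. Since $-Q$ is a translate of $Q$, the set $-\Omega$ sustains the same lengths. Averaging the two controllers shows that $\frac12(\Omega-\Omega)$ does too, and this set contains the origin. \qed

\section{Proof of Corollary~\ref{co.2}}\label{ap.c2}

\paragraph{Upper bound.}
Fix $\gamma>\gamma_2$ and a stabilizing gain $F$ whose $\mathcal H_2$ norm is at most $\gamma$. Let $x_0=0$ and $u_t=Fx_t+\sigma\zeta_t$, where the $\zeta_t$ are independent standard Gaussian variables and $\sigma=1.65$. Then $e^{H-1}=\sigma\sqrt{2\pi/e}$.

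The covariance of $y_t$ is dominated by its stationary value. Hence $\|y_t\|^2/(\sigma\gamma)^2$ is a combination of squared standard Gaussian variables with nonnegative weights of sum at most one. Put $a=1.28$ and
\[
G_1(x,u):=\frac{\big(\|C_xx+C_uu\|^2/(\sigma\gamma)^2-a^2\big)_+}{3.3-a^2}.
\]
Let $\phi$ be the standard Gaussian density and $\bar\Phi$ its upper tail, so that $\phi(a)<0.176$ and $\bar\Phi(a)>0.100$. Then
\[
\E(\zeta_0^2-a^2)_+=2a\phi(a)-2(a^2-1)\bar\Phi(a)<0.33 .
\]
By monotonicity and Jensen's inequality, $\E\,G_1(x_t,u_t)\le0.33/1.6616<1/5$ for all $t$.

Add $G_2=(\|x\|^2+u^2)/M$, with $M$ large enough that it has risk $10^{-3}$ at all times. The set $Z$ is compact and symmetric, and it contains the origin. By Theorem~\ref{th.2}(a), the length
\[
0.8\cdot0.999\cdot1.65\,\sqrt{2\pi/e}>2
\]
is sustainable from the origin. On $Z$, we have $\|y\|^2\le3.3\cdot1.65^2\gamma^2<9\gamma^2$. Taking the midpoint of the offer as the feedback gives $\gamma_{\rm peak}\le3\gamma$. Let $\gamma$ decrease to $\gamma_2$.

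\paragraph{Lower bound.}
Suppose that a feedback ensures $\|y_t\|\le\gamma$ and $\|x_t\|^2+u_t^2\le M$ for all admissible deviations. For $\eta>0$, the stage cost $\ell_\eta=\|y\|^2+\eta(\|x\|^2+u^2)$ is positive definite. Since $(A,B)$ is stabilizable, the algebraic Riccati equation provides a matrix $P$, a stabilizing gain $F$, and a scalar $\gamma_\eta>0$ with
\[
\ell_\eta(x,u)+(Ax+Bu)^\top P(Ax+Bu)-x^\top Px=\gamma_\eta^2\,(u-Fx)^2 .
\]
Taking stationary expectations under $u=Fx+z$, with $z$ white of unit variance, shows that $\gamma_\eta\ge\gamma_2$.

Against the given feedback, the user can choose $z_t\in\{-1,1\}$ so that $|u_t-Fx_t|\ge1$ at every period. Average the identity along this bounded trajectory. The terms in $P$ telescope, and we obtain $\gamma_2^2\le\gamma_\eta^2\le\gamma^2+\eta M$. Letting $\eta\to0$ gives $\gamma_2\le\gamma$, and hence $\gamma_2\le\gamma_{\rm peak}$. \qed

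\end{document}
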